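\documentclass[letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\proj}{proj}
\SetKwInput{KwInput}{Input}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Improved Rate for Derivative Free\\
Gradient Play in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drusvyatskiy, Fazel, and Ratliff \cite{DFR} proved that derivative free gradient
play reaches expected squared distance $\varepsilon$ from the equilibrium of a
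strongly monotone game in $O(d^2/\varepsilon^2)$ rounds. This note gives a short
proof of their theorem, with constants at least as good and without their
second-order smoothness assumption. The proof translates the iterates by a small
multiple of the equilibrium. The method then becomes gradient play on the
original game with a small bias, and no perturbed game has to be analyzed.
\end{abstract}

\section{Introduction}

Players in a repeated game often observe nothing but the cost they have just
paid. They can still imitate gradient play, by perturbing their actions at random
and turning the observed cost into a gradient estimate, as Flaxman, Kalai, and
McMahan \cite{FKM} did for one player. Bravo, Leslie, and Mertikopoulos
\cite{BLM} showed that in a strongly monotone game of dimension $d$, this method
reaches expected squared distance $\varepsilon$ from the Nash equilibrium
$x^\star$ in $O(d^2/\varepsilon^3)$ rounds.

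Drusvyatskiy, Fazel, and Ratliff \cite{DFR} improved the bound to
$O(d^2/\varepsilon^2)$. They view the method as unbiased gradient play on a game
with smoothed costs and shrunken strategy sets. They prove that this game is
smooth and, under an additional second-order assumption, strongly monotone. They
then compare its equilibrium with $x^\star$ by way of the equilibrium of a third
game.

The same dependence on $\varepsilon$ is known for other algorithms. Ba et
al.~\cite{BLZZ} obtain it, up to logarithms, using self-concordant barriers.
Tatarenko and Kamgarpour obtained it independently for Gaussian sampling
\cite{TK22}; for that paper we rely on their account in \cite{TK23}. The proof in
\cite{TK23} is close in spirit to ours, since it measures distance directly to
$x^\star$. It uses a second-order Taylor expansion of the gradient map, and it
avoids shrinking the strategy sets by allowing infeasible queries.

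It is also well known that strong monotonicity and Young's inequality make a bias
of size $b$ cost only $O(b^2)$ in squared distance. This device is used by
Akhavan, Pontil, and Tsybakov \cite{APT} in derivative free optimization, by
Narang et al.~\cite[Appendix~A]{NFDFR} for variational inequalities, and by
Michou, Kontalexi, and Fotakis \cite{MKF} in congestion games. It requires the
target to lie in the set onto which the method projects. The algorithm of
\cite{DFR} projects onto a shrunken copy $(1-\theta)\X$ of the strategy set $\X$,
which may miss $x^\star$. A direct application therefore still leaves an
auxiliary equilibrium to be compared with $x^\star$.

In this note we remove that step as well. The set $(1-\theta)\X+\theta x^\star$
is a translate of the shrunken set, lies inside $\X$, and contains $x^\star$. So
we follow the points $x^t+\theta x^\star$ instead of the iterates $x^t$. Smoothing
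and shrinking then merge into one bias term, which one Lipschitz estimate
controls. This replaces Lemmas 2--4 of \cite{DFR}. The comparison point
$(1-\theta)x^\star$ implicit here goes back to \cite{FKM}, and the final
recursion is standard. Our contribution is to apply monotonicity at the
translated iterate.

\section{Problem Setup and Algorithm}

There are $n$ players. Player $i$ chooses $x_i\in\X_i\subset\R^{d_i}$ and wishes
to minimize a measurable cost $f_i(x_i,x_{-i})$, where $x_{-i}$ collects the
other players' choices. Write $\X=\X_1\times\cdots\times\X_n$, $d=\sum_i d_i$, and
\[
g(x)=(\nabla_1f_1(x),\ldots,\nabla_nf_n(x)),
\]
where $\nabla_i$ is the gradient in $x_i$. The closed unit balls of $\R^d$ and
$\R^{d_i}$ are $\mathbb B$ and $\mathbb B_i$, and $\mathbb S_i$ is the boundary
of $\mathbb B_i$.

\begin{assumption}[Standing]\label{as:main}
{\rm There are constants $\alpha,\beta,r,R,F_*>0$ such that, for every $i$:
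\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=4pt]
\item $\X_i$ is closed and convex, and $r\mathbb B\subseteq\X\subseteq R\mathbb B$;
\item $f_i$ is convex and $C^1$ in $x_i$, and $\nabla_if_i$ is $\beta$-Lipschitz in $x$;
\item $\la g(x)-g(x'),x-x'\ra\ge\alpha\|x-x'\|^2$ for all $x,x'\in\X$;
\item $|f_i|^2\le F_*$.
\end{enumerate}}
\end{assumption}

These are items (a), (b), (d), and (e) of \cite[Assumption~1]{DFR}. We omit their
item (c), which asks that $\nabla_if_i$ have an $L$-Lipschitz Jacobian.

Since $g$ is continuous and $\X$ is compact and convex, some $x^\star\in\X$
satisfies $\la g(x^\star),y-x^\star\ra\ge0$ for all $y\in\X$ \cite{HS}. By
convexity of the costs, such points are exactly the Nash equilibria. By (iii)
there is only one, and it satisfies
\begin{equation}\label{eq:stable}
\la g(y),y-x^\star\ra\ge\alpha\|y-x^\star\|^2\qquad\text{for all }y\in\X.
\end{equation}

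Algorithm~\ref{alg} states the method, with separate symbols for the query radius
$\delta$ and the shrinkage $\theta$. The algorithm analyzed in \cite{DFR} is the
case $\theta=\delta$.

\begin{algorithm}[ht]
\caption{Derivative Free Gradient Play \cite{FKM,BLM,DFR}}\label{alg}
\KwInput{step sizes $\eta_t>0$, radius $\delta>0$, shrinkage $\theta\in(0,1)$,
any point $x^1\in(1-\theta)\X$.}
\For{$t=1,2,\ldots$, all players $i$ simultaneously}{
draw $v_i^t$ uniformly from $\mathbb S_i$, independently of all other draws\;
play $x_i^t+\delta v_i^t$ and set
$\hat g_i^t=\frac{d_i}{\delta}f_i(x^t+\delta v^t)\,v_i^t$\;
set $x_i^{t+1}=\proj_{(1-\theta)\X_i}(x_i^t-\eta_t\hat g_i^t)$\;
}
\end{algorithm}

All queries lie in
$\Q=(1-\theta)\X+\delta(\mathbb B_1\times\cdots\times\mathbb B_n)$. If
$\delta\le\theta r$, then $\delta\mathbb B_i\subseteq\theta\X_i$, and so
$\Q\subseteq\X$. Thus $\theta=\delta/r$ always gives feasible queries, and
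$\theta=\delta$ does so when $r\ge1$. When $\theta=\delta$ and $r<1$, queries can
leave $\X$. Whenever $\Q\not\subseteq\X$, we understand the costs to be defined,
and (ii) and (iv) to hold, on $\X\cup\Q$. The proof in \cite{DFR} needs the same
convention.

\begin{theorem}[Informal]\label{thm:informal}
Under Assumption~\ref{as:main}, for each small $\varepsilon>0$ the parameters of
Algorithm~\ref{alg} can be chosen so that $\E\|x^t-x^\star\|^2\le\varepsilon$
after $O(d^2/\varepsilon^2)$ rounds.
\end{theorem}

\section{Main Result}

We begin with the classical formula for the mean of the estimator \cite{FKM,BLM},
and include its proof. Let $U_i$ be the law of a vector $w$ with independent
blocks, where $w_i$ is uniform on $\mathbb B_i$ and $w_j$ is uniform on
$\mathbb S_j$ for $j\ne i$. Note that $\|w\|\le\sqrt n$.

\begin{lemma}[Mean of the estimator]\label{lem:mean}
We have $\E[\hat g^t\mid x^t]=m(x^t)$, where
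$m_i(x):=\E_{w\sim U_i}\nabla_if_i(x+\delta w)$.
\end{lemma}
\begin{proof}
Fix $x^t$ and $v_{-i}^t$, and put
$h(z)=f_i(x_i^t+\delta z,\,x_{-i}^t+\delta v_{-i}^t)$. The divergence theorem
gives
\[
\int_{\mathbb S_i}h(z)\,z\,d\sigma(z)=\int_{\mathbb B_i}\nabla h(z)\,dz.
\]
Divide by $\delta\operatorname{vol}(\mathbb B_i)=\delta\,\sigma(\mathbb S_i)/d_i$
and average over $v_{-i}^t$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eta_t=\frac{2}{\alpha t}$. Then for every $t\ge1$,
\[
\E\|x^t-x^\star\|^2\le\frac{8F_*d^2}{\delta^2\alpha^2t}
+2\left(\theta\Big(1+\frac{\beta\sqrt n}{\alpha}\Big)\|x^\star\|
+\delta\,\frac{\beta n}{\alpha}\right)^2.
\]
\end{theorem}

\begin{proof}
Define
\[
y^t=x^t+\theta x^\star,\qquad u_t=\|y^t-x^\star\|,\qquad
\rho=\frac{\beta\sqrt n}{\alpha}\big(\theta\|x^\star\|+\delta\sqrt n\big),\qquad
G=\frac{d\sqrt{F_*}}{\delta}.
\]
Then $y^t\in(1-\theta)\X+\theta\X=\X$, and $\|\hat g^t\|\le G$ because
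$\sum_id_i^2\le d^2$.

\emph{Bias.} Each point $x^t+\delta w$ in Lemma~\ref{lem:mean} is within
$\theta\|x^\star\|+\delta\sqrt n$ of $y^t$. Applying (ii) in each of the $n$
blocks gives $\|m(x^t)-g(y^t)\|\le\alpha\rho$. Hence \eqref{eq:stable} at $y^t$
yields
\begin{equation}\label{eq:drift}
\la m(x^t),y^t-x^\star\ra\ \ge\ \alpha u_t(u_t-\rho)\ \ge\
\frac{\alpha}{2}\,(u_t^2-\rho^2).
\end{equation}

\emph{One step.} We have $y^t-x^\star=x^t-(1-\theta)x^\star$. The projection onto
$(1-\theta)\X$ is nonexpansive and fixes $(1-\theta)x^\star$, so
$u_{t+1}\le\|y^t-x^\star-\eta_t\hat g^t\|$. Square, take expectations, and use
\eqref{eq:drift}. With $e_t=\E u_t^2-\rho^2$ and $C=4G^2/\alpha^2$, the result is
\[
e_{t+1}\le(1-\alpha\eta_t)e_t+\eta_t^2G^2=\Big(1-\frac2t\Big)e_t+\frac{C}{t^2}.
\]

\emph{Induction.} Taking $t=2$ gives $e_3\le C/4\le C/3$. If $t\ge3$ and
$e_t\le C/t$, then $e_{t+1}\le C(t-1)/t^2\le C/(t+1)$. Therefore
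\[
(\E u_t^2)^{1/2}\le\rho+\sqrt{C/t}
\]
for $t\ge3$. This also holds for $t=1,2$, since the first inequality in
\eqref{eq:drift} and $\|m(x^t)\|\le G$ give $u_t\le\rho+G/\alpha=\rho+\sqrt{C/4}$.
Finally $\|x^t-x^\star\|\le u_t+\theta\|x^\star\|$, so the triangle inequality in
$L^2$ gives
\[
\E\|x^t-x^\star\|^2\le\big(\sqrt{C/t}+\rho+\theta\|x^\star\|\big)^2
\le\frac{2C}{t}+2\big(\rho+\theta\|x^\star\|\big)^2.\qedhere
\]
\end{proof}

For $\theta=\delta$, this implies \cite[Theorem~2]{DFR}. The step sizes and the
second term are the same. The numerator of the first term there is the maximum of
$8F_*d^2n$ and a quantity depending on $x^1$, so ours is smaller by a factor of at
least $n$. Their restriction $\delta\le\alpha/(2Ln^{3/2})$ is not needed. Choosing
$\delta$ now gives the precise form of Theorem~\ref{thm:informal}.

\begin{corollary}[Main Result]\label{cor:main}
Put $M=(\alpha+\beta\sqrt n)R+\beta n$ and let $0<\varepsilon<4M^2/\alpha^2$. Run
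Algorithm~\ref{alg} with $\theta=\delta=\frac{\alpha\sqrt\varepsilon}{2M}$ and
$\eta_t=\frac2{\alpha t}$. Then $\E\|x^t-x^\star\|^2\le\varepsilon$ whenever
\[
t\ge\frac{64M^2F_*d^2}{\alpha^4\varepsilon^2}.
\]
\end{corollary}
\begin{proof}
The bound on $\varepsilon$ says that $\theta<1$. Since $\|x^\star\|\le R$, the
second term in Theorem~\ref{thm:main} is at most
$2\delta^2M^2/\alpha^2=\varepsilon/2$. The first equals
$32M^2F_*d^2/(\alpha^4\varepsilon t)\le\varepsilon/2$.
\end{proof}

This is \cite[Corollary~1]{DFR}, with the same parameters and a threshold for $t$
that is smaller by a factor of at least $n$. The bound on $\varepsilon$ loses
nothing, since any larger $\varepsilon$ exceeds $4R^2$ and is met by every point
of $\X$.

Two variants follow from the same calculation. For the always feasible choice
$\theta=\delta/r$, replace $R$ by $R/r$ in $M$ and require
$\varepsilon<4r^2M^2/\alpha^2$. For the actions actually played, note that $v^t$
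has mean zero and is independent of $x^t$, so
\[
\E\|x^t+\delta v^t-x^\star\|^2=\E\|x^t-x^\star\|^2+n\delta^2.
\]
Corollary~\ref{cor:main} thus holds for both $x^t$ and $x^t+\delta v^t$ once $M$
is replaced by $M+\alpha\sqrt n$.

\section{Discussion and Future Directions}

The map $m$ of Lemma~\ref{lem:mean} is the gradient map of the smoothed game in
\cite{DFR}, and the proof there rests on its strong monotonicity. Under
Assumption~\ref{as:main} alone, $m$ need not even be monotone, however small
$\delta$ is. Take two players with $\X_1=\X_2=[-1,1]$ and
\[
f_1(x)=f_2(x)=\tfrac12\|x\|^2+15\max\{x_1+2x_2,0\}^2.
\]
Assumption~\ref{as:main} holds with $\alpha=r=1$. Let $\theta=\delta<1/2$. The
event $w_1+2w_2>1$ has probability $1/2$ under $U_1$ and $1/4$ under $U_2$. At the
interior point $(-\delta,0)$ of $(1-\delta)\X$, the Jacobian of $m$ is therefore
\[
I+30\begin{pmatrix}1/2&0\\0&1/4\end{pmatrix}
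\begin{pmatrix}1&2\\2&4\end{pmatrix}
=\begin{pmatrix}16&30\\15&31\end{pmatrix},
\]
whose quadratic form equals $-2$ at $(3,-2)$. Theorem~\ref{thm:main} nevertheless
applies to this game.

Our proof uses monotonicity only through \eqref{eq:stable}. The theorem and its
corollary therefore remain true when (iii) is replaced by the assumption that some
$x^\star\in\X$ satisfies \eqref{eq:stable}. This is the strong variational
stability studied in \cite{TK23}. We have not tried to optimize the dependence on
$n$ or on $R/r$, and it would be interesting to know how much of it is inherent in
the algorithm.

\begin{thebibliography}{10}

\bibitem{DFR}
D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff, ``Improved rates for derivative
free gradient play in strongly monotone games,'' arXiv:2111.09456, 2021.

\bibitem{FKM}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in
the bandit setting: gradient descent without a gradient,'' in \emph{ACM-SIAM
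Symposium on Discrete Algorithms}, 2005.

\bibitem{BLM}
M.~Bravo, D.~S. Leslie, and P.~Mertikopoulos, ``Bandit learning in concave
$N$-person games,'' in \emph{Advances in Neural Information Processing Systems},
2018.

\bibitem{BLZZ}
W.~Ba, T.~Lin, J.~Zhang, and Z.~Zhou, ``Doubly optimal no-regret online learning
in strongly monotone games with bandit feedback,'' \emph{Operations Research},
vol.~73, no.~6, 2025. arXiv:2112.02856.

\bibitem{TK22}
T.~Tatarenko and M.~Kamgarpour, ``On the rate of convergence of payoff-based
algorithms to Nash equilibrium in strongly monotone games,'' arXiv:2202.11147,
2022.

\bibitem{TK23}
T.~Tatarenko and M.~Kamgarpour, ``Convergence rate of learning a strongly
variationally stable equilibrium,'' in \emph{European Control Conference}, 2024.
arXiv:2304.02355.

\bibitem{APT}
A.~Akhavan, M.~Pontil, and A.~B. Tsybakov, ``Exploiting higher order smoothness
in derivative-free optimization and continuous bandits,'' in \emph{Advances in
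Neural Information Processing Systems}, 2020.

\bibitem{NFDFR}
A.~Narang, E.~Faulkner, D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff,
``Multiplayer performative prediction: Learning in decision-dependent games,''
arXiv:2201.03398, 2022.

\bibitem{MKF}
K.~Michou, M.~Kontalexi, and D.~Fotakis, ``Last-iterate equilibrium learning in
symmetric congestion games under semi-bandit feedback,'' arXiv:2611.34861, 2026.

\bibitem{HS}
P.~Hartman and G.~Stampacchia, ``On some non-linear elliptic
differential-functional equations,'' \emph{Acta Mathematica}, vol.~115,
pp.~271--310, 1966.

\end{thebibliography}
\end{document}
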